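\documentclass{scrartcl}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}
\usepackage[left=2.5cm,right=2.5cm,top=1.5cm,bottom=1.5cm,includeheadfoot]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$\medskip}
\numberwithin{equation}{section}
\addtokomafont{disposition}{\rmfamily}

\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title{Nonlinear Cone Separation and Uniform G\^ateaux Smoothness in Real Banach Spaces}
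\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}
\begin{abstract}
Let $K$ be a closed, convex cone with a base and let $A$ be an arbitrary cone in a real Banach space $E$. If a convex cone strictly separates $-K$ from $A$, then $\cl(A+K)\cap(-K)=\{0\}$. We show that the sufficiency of this condition is governed by a smoothness property of the space. It is sufficient, with no compactness, boundedness or separability assumption, whenever $E$ has an equivalent uniformly G\^ateaux smooth norm. Conversely, if $E$ is reflexive, or merely has a Markushevich basis, and the condition is sufficient in $E\times H$ for all Hilbert spaces $H$, then $E$ has such a norm. For spaces with an unconditional basis the factor $H$ is not needed. Consequently, Benson and Henig global proper efficiency agree for such cones $K$ in all superreflexive spaces, but they differ in some reflexive space, even for an ordering cone with a weakly compact base.
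\end{abstract}

\begin{flushleft}
\textbf{Mathematics subject classifications (MSC 2010):} 46A22, 46B03, 46B26, 90C29, 90C48
\end{flushleft}

\section{Introduction}

Scalarization in nonconvex vector optimization depends on a separation problem for two cones. One is given a closed, convex ordering cone $K$ in a real Banach space $E$ and a second cone $A$, which comes from the image set of the problem and is usually not convex. One looks for a closed, convex cone $C$ such that
\begin{equation}\label{eq:sep}
-K\setminus\{0\}\subseteq \inte C \quad\mbox{and}\quad A\setminus\{0\}\subseteq E\setminus C.
\end{equation}
In the terminology of G\"unther, Khazayel and Tammer \cite{GKT}, the cones $-K$ and $A$ are then \textbf{strictly separated by $C$}. Writing $K^\#$ for the set of continuous linear functionals that are positive on $K\setminus\{0\}$, one checks easily (Lemma \ref{lem:forms}) that \eqref{eq:sep} implies
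\begin{equation}\label{eq:nec}
K^\#\neq\emptyset \quad\mbox{and}\quad \cl(A+K)\cap(-K)=\{0\}.
\end{equation}
The second condition in \eqref{eq:nec} defines proper efficiency in the sense of Benson \cite{Benson}, while \eqref{eq:sep} underlies proper efficiency in the sense of Henig \cite{Henig2}. This leads to the question studied here: \emph{In which spaces does \eqref{eq:nec} imply \eqref{eq:sep}?}

In finite dimension the implication follows from the cone separation theorem of Henig \cite{Henig1}. For weakly closed $A$ and cones $K$ with a weakly compact base, see Dauer and Gallagher \cite{DG}. If $A$ is convex, then the question is that of the theorem of Kreps \cite{Kreps} and Yan \cite{Yan}, and the answer is positive in every weakly Lindel\"of space, in particular in every reflexive space (Jouini, Napp and Schachermayer \cite{JNS}, Rokhlin \cite[Th. 1]{Rokhlin}).

For nonconvex $A$, Kasimbeyli \cite{Kasimbeyli} proposed to separate by Bishop-Phelps functions $x^*+\alpha\|\cdot\|$. In \cite{GKT}, the starting point of the present work, the norm is replaced by a seminorm $\psi$. Strict separation is obtained there if the sets
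\begin{equation}\label{eq:hulls}
\cl\conv(\{a\in A\mid\psi(a)=1\}\cup\{0\}) \quad\mbox{and}\quad \cl\conv\{k\in -K\mid \psi(k)=1\}
\end{equation}
are disjoint and one of them is compact. For a norm $\psi$, conditions that keep such sets at a positive distance are studied by Garc\'ia-Casta\~no, Melguizo-Padial and Parzanese \cite{GMP} and in \cite{GGMT,GKT2}; see \cite{GKST} for applications to scalarization. A positive distance forces $K$ to have a bounded base and to form a positive angle with $-A$, and \eqref{eq:sep} requires neither (Examples \ref{ex:angle} and \ref{ex:l2}). The recent approach of Garc\'ia-Casta\~no and Melguizo-Padial \cite{GM} gives up the convexity of $C$ and uses compactness of the set of directions.

\medskip

We show that the answer to the above question is given by a class of spaces from renorming theory, namely the spaces with an equivalent uniformly G\^ateaux smooth norm. This class contains all separable spaces, all superreflexive spaces, all spaces $c_0(\Gamma)$, and $L^1(\mu)$ for $\sigma$-finite $\mu$. Our results are as follows.
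\begin{itemize}
\item[(i)] \textbf{Separation} (Theorem \ref{th:sep}). In these spaces \eqref{eq:nec} and \eqref{eq:sep} are equivalent. If $K$ has a bounded base, then the separating function can be taken to be a Bishop-Phelps function for an equivalent norm.
\item[(ii)] \textbf{Characterization} (Theorem \ref{th:char}). A space $E$ with a Markushevich basis belongs to this class if and only if \eqref{eq:nec} implies \eqref{eq:sep} in $E\times H$ for every Hilbert space $H$. If $E$ has an unconditional basis, then it is enough to test $E$ itself.
\item[(iii)] \textbf{Failure in a reflexive space} (Corollary \ref{cor:refl}). There is a reflexive space in which \eqref{eq:nec} does not imply \eqref{eq:sep}, although $K$ has a weakly compact base.
\end{itemize}
Every reflexive space has a Markushevich basis, so (ii) applies throughout the setting of \cite{Kasimbeyli}. In that setting the convex case is always positive, whereas the nonconvex case depends on the geometry of the space.

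For separable $K$, assertion (i) only requires the exhaustion argument of Kreps and Yan, applied to sublinear instead of linear functions (Remark \ref{rem:separable}). This argument breaks down in a nonseparable Hilbert space, because the set on which a sublinear function is negative need not be weakly open. We replace it by a covering result whose proof uses the kernel selection known from the sunflower lemma \cite{ALWZ,ER}. For (ii) we construct a cone whose generators carry labels in a large Hilbert space. The idea of testing a space on its product with a larger auxiliary space is familiar from general topology (Tamano \cite{Tamano}).

\medskip

Section \ref{sec:prel} collects notation and the facts we need on smooth norms and Markushevich bases. Section \ref{sec:fun} relates separating cones to separating functions and to concave minorants. The covering result is proved in Section \ref{sec:cover}. Section \ref{sec:main} contains the main theorems and their consequences for proper efficiency, and Section \ref{sec:concl} states what remains open.

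\section{Preliminaries}\label{sec:prel}

\subsection{Cones and their Bases}

All spaces are real Banach spaces, and $\N=\{1,2,\ldots\}$. We write $E^*$ for the dual of $E$ and $\mathbb{B}^*$ for its closed unit ball. Closures and interiors refer to the norm topology. A set $K\subseteq E$ is a cone if $0\in K=\R_+\cdot K$, and it is nontrivial if $\{0\}\neq K\neq E$.

Let $K$ be a nontrivial, closed, convex cone. Every $f\in K^\#$ defines a closed, convex base $\{k\in K\mid f(k)=1\}$ of $K$. The cone is called \emph{well-based} if one of these bases is bounded, or equivalently, if there is $f\in E^*$ with $f(k)\geq\|k\|$ for all $k\in K$.

\subsection{Uniformly G\^ateaux Smooth Norms}

A norm is \emph{uniformly G\^ateaux smooth} if, for each $h\in E$, the limit $\lim_{s\to0}(\|x+sh\|-\|x\|)/s$ exists uniformly for $x$ in the unit sphere. We call $E$ a \emph{UG space} if it has an equivalent norm of this kind. A Banach space $Z$ is \emph{Hilbert generated} if some bounded linear operator from a Hilbert space into $Z$ has dense range. The following result is due to Fabian, Godefroy and Zizler \cite{FGZ} and to Fabian, Godefroy, Montesinos and Zizler \cite{FGMZ}; see also \cite[Ch. 6]{HMVZ}.

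\begin{theorem}\label{th:UG}
For a Banach space $E$, the following assertions are equivalent:
\begin{itemize}
\item[$1^\circ$] $E$ is a UG space.
\item[$2^\circ$] $E$ is isomorphic to a closed subspace of a Hilbert generated space.
\item[$3^\circ$] The unit ball of $E$ contains a set $X$ with dense linear span such that, for every $\varepsilon>0$, one can write $X=\bigcup_{n\in\N}X_n$ with $|\{x\in X_n\mid |g(x)|>\varepsilon\}|<n$ for all $n\in\N$ and $g\in\mathbb{B}^*$.
\end{itemize}
\end{theorem}

In particular, closed subspaces and finite products of UG spaces are UG spaces. Kutzarova and Troyanski \cite{KT} constructed a reflexive space that is not a UG space.

\subsection{Markushevich Bases}

A \emph{Markushevich basis} of $E$ is a biorthogonal system $(x_\gamma,f_\gamma)_{\gamma\in\Gamma}$ in $E\times E^*$ such that the vectors $x_\gamma$ have dense linear span and the functionals $f_\gamma$ separate the points of $E$. We always normalize $\|x_\gamma\|=1$. Every weakly compactly generated space, and so every reflexive space, has such a basis (see \cite{AL} and \cite[Ch. 5]{HMVZ}). The basis is \emph{unconditional} if there is $c\geq1$ with $\|\sum\theta_\gamma a_\gamma x_\gamma\|\leq c\|\sum a_\gamma x_\gamma\|$ for all finitely supported $(a_\gamma)$ and all $\theta_\gamma\in[-1,1]$.

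Given a Markushevich basis and a set $S\subseteq\Gamma$, define
$$
t(S):=\inf\Big\{s\geq0 \;\Big|\; \sup_{g\in\mathbb{B}^*}|\{\gamma\in S\mid g(x_\gamma)>s\}|<\infty\Big\}\in[0,1].
$$
The supremum is finite for $s>t(S)$ and infinite for $0\leq s<t(S)$. Applying this to $g$ and $-g$, and renumbering the sets, we obtain from Theorem \ref{th:UG} ($3^\circ$):

\begin{lemma}\label{lem:crit}
Assume that, for every $\varepsilon>0$, the set $\Gamma$ is a countable union of sets $S$ with $t(S)\leq\varepsilon$. Then, $E$ is a UG space.
\end{lemma}

We call $\Delta\subseteq\Gamma$ \emph{$c$-basic} if it carries a linear order such that
$$
\Big\|\sum_{\gamma\in J}a_\gamma x_\gamma\Big\|\leq c\,\Big\|\sum_{\gamma\in\Delta}a_\gamma x_\gamma\Big\|
$$
for all initial segments $J$ of $\Delta$ and all finitely supported $(a_\gamma)$. We call it \emph{basic} if it is $c$-basic for some $c\geq 1$. Subsets of $c$-basic sets are $c$-basic. An interval (i.e., an order-convex subset) $J$ of a $c$-basic set $\Delta$ is a difference of two initial segments. Hence, by the Hahn-Banach theorem, for every $g\in\mathbb{B}^*$ there is $h\in E^*$ with
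\begin{equation}\label{eq:cut}
\|h\|\leq2c,\qquad h(x_\gamma)=g(x_\gamma)\ \mbox{ for }\gamma\in J,\qquad h(x_\gamma)=0\ \mbox{ for }\gamma\in\Delta\setminus J.
\end{equation}

The next lemma is a variant of the standard construction of long sequences of projections (compare \cite{AL,HMVZ}).

\begin{lemma}\label{lem:basic}
Assume that the support $\{\gamma\in\Gamma\mid g(x_\gamma)\neq0\}$ of every $g\in E^*$ is countable. Then, $\Gamma$ is a countable union of basic sets.
\end{lemma}

\begin{proof}
For each nonempty finite $F\subseteq\Gamma$ choose a countable subset of $\mathbb{B}^*$ that is $1$-norming for $\spa\{x_\gamma\mid\gamma\in F\}$. The union $\sigma(F)$ of the supports of its members is countable.

We prove the assertion for all $\Lambda\subseteq\Gamma$ by induction on $\kappa:=|\Lambda|$. For countable $\Lambda$, use singletons. Let $\kappa$ be uncountable and $\Lambda=\{\gamma_\xi\mid\xi<\kappa\}$. For $\alpha<\kappa$, let $\Lambda_\alpha$ be the smallest set that contains $\{\gamma_\xi\mid\xi<\alpha\}$ and contains $\sigma(F)\cap\Lambda$ for each of its nonempty finite subsets $F$. These sets increase continuously from $\emptyset$ to $\Lambda$, and $|\Lambda_\alpha|<\kappa$.

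Let $P_\alpha$ be the coordinate projection of $\spa\{x_\gamma\mid\gamma\in\Lambda\}$ associated with $\Lambda_\alpha$. The functionals chosen for a finite set $F\subseteq\Lambda_\alpha$ vanish at $x_\gamma$ for all $\gamma\in\Lambda\setminus\Lambda_\alpha$, so $\|P_\alpha\|\leq1$. By the induction hypothesis, after renumbering and inserting empty sets, we have $\Lambda_{\alpha+1}\setminus\Lambda_\alpha=\bigcup_{n\in\N}\Delta_{\alpha,n}$ with $\Delta_{\alpha,n}$ being $n$-basic. Order $\Delta_n:=\bigcup_{\alpha}\Delta_{\alpha,n}$ first by $\alpha$ and then within each $\Delta_{\alpha,n}$. On a vector $v$ with finite support in $\Delta_n$, the projection associated with an initial segment acts as $P_\alpha v+P(P_{\alpha+1}-P_\alpha)v$ for some $\alpha$, where $P$ belongs to an initial segment of $\Delta_{\alpha,n}$. Thus $\Delta_n$ is $(1+2n)$-basic, and $\Lambda=\bigcup_n\Delta_n$.
\end{proof}

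\section{Separating Cones and Separating Functions}\label{sec:fun}

We first compare several forms of separation. The proof uses the functional of Gerstewitz (see \cite{GW}) and the symmetrization of a sublinear function that appears in \cite[Sec. 2]{GKT}.

\begin{lemma}\label{lem:forms}
Assume that $K,A\subseteq E$ are nontrivial cones, and $K$ is closed and convex. Then, the following assertions are equivalent, and they imply \eqref{eq:nec}:
\begin{itemize}
\item[$1^\circ$] $-K$ and $A$ are strictly separated by a closed, convex cone.
\item[$2^\circ$] There is a convex cone $C\neq E$ with $-K\setminus\{0\}\subseteq\inte C$ and $A\cap\inte C=\emptyset$.
\item[$3^\circ$] There is a continuous sublinear function $\varphi:E\to\R$ such that
\begin{equation}\label{eq:phi}
\varphi(a)>0>\varphi(-k)\quad\mbox{for all }a\in A\setminus\{0\}\mbox{ and }k\in K\setminus\{0\}.
\end{equation}
\end{itemize}
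If $K$ is well-based, then they are also equivalent to:
\begin{itemize}
\item[$4^\circ$] There are $x^*\in E^*$ and an equivalent norm $\psi$ on $E$ such that $\varphi=x^*+\psi$ satisfies \eqref{eq:phi}.
\end{itemize}
\end{lemma}

\begin{proof}
For $3^\circ\Longrightarrow1^\circ$ take $C:=\{x\mid\varphi(x)\leq0\}$. In $1^\circ$ we have $C\neq E$, hence $0\notin\inte C$, and $2^\circ$ follows.

Assume $2^\circ$. Separating $0$ from $\inte C$ gives an element of $K^\#$. If $a+k\in\inte C$ with $a\in A$ and $k\in K$, then $a\in\inte C+C\subseteq\inte C$, which is excluded. So $\cl(A+K)$ does not meet $\inte C$, and \eqref{eq:nec} holds. Fix $e\in\inte C$. The function $\varphi_0(x):=\inf\{s\in\R\mid x+se\in C\}$ is finite, continuous and sublinear, and it is negative exactly on $\inte C$. Since $K$ is closed and $A\cap(-K)=\{0\}$, the function $\varphi:=\varphi_0+\dist(\cdot,-K)$ satisfies $3^\circ$.

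Clearly, $4^\circ\Longrightarrow3^\circ$. Let $\varphi$ be as in $3^\circ$, scaled so that $|\varphi|\leq\|\cdot\|$, and let $f\in E^*$ satisfy $f\geq\|\cdot\|$ on $K$. Put $x^*:=2f$, $p:=\varphi-x^*$ and
$$
\psi(x):=\max\{p(x),\,p(-x),\,\|x\|\}.
$$
Then, $\psi$ is an equivalent norm and $x^*+\psi\geq\varphi$. For $k\in K\setminus\{0\}$ we get
$$
x^*(-k)+\psi(-k)=\max\{\varphi(-k),\ \varphi(k)-4f(k),\ \|k\|-2f(k)\}<0,
$$
which proves $4^\circ$.
\end{proof}

The next two examples show that strict separation is possible in cases not covered by the sets \eqref{eq:hulls}.

\begin{example}\label{ex:angle}
\upshape In $E=\ell_2\times\R$ consider the well-based cone $K=\{(x,s)\mid\|x\|\leq s\}$, and let $A$ be the union of the rays through the points $a_n=(-(1+\frac1n)e_n,-1)$. The function $\varphi_0(x,s)=s+\max_n\frac{n}{n+1}|x_n|$ vanishes on $A$ and is negative on $-K\setminus\{0\}$, so Lemma \ref{lem:forms} ($2^\circ$) holds. However, $\dist(a_n,-K)\to0$. Therefore, the sets \eqref{eq:hulls} have distance zero for every equivalent norm $\psi$. Being weakly compact and convex, they intersect.
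\end{example}

\begin{example}\label{ex:l2}
\upshape If $K$ is not well-based, then general sublinear functions are needed. Let $K$ be the positive cone of $\ell_2$, $f\in K^\#$ and $A=\{x\mid f(x)+\|x^+\|\geq0\}$. Lemma \ref{lem:forms} ($2^\circ$) holds with $C=\{x\mid f(x)+\|x^+\|\leq0\}$. Suppose that $x^*+\psi$ satisfies \eqref{eq:phi} for some $x^*\in E^*$ and some seminorm $\psi$. Then, $\psi(e_n)<x^*(e_n)$ for all $n$. For $n\geq2$ the point $a_n=-e_1+f(e_1)e_n$ belongs to $A$, and so
$$
0<x^*(a_n)+\psi(a_n)\leq\psi(e_1)-x^*(e_1)+2f(e_1)x^*(e_n).
$$
The right-hand side is negative for large $n$, a contradiction.
\end{example}

\begin{definition}\label{def:csp}
A Banach space $E$ has the \textbf{cone separation property} if, for all nontrivial cones $K,A\subseteq E$ with $K$ closed and convex, condition \eqref{eq:nec} implies that $-K$ and $A$ are strictly separated by a closed, convex cone. If this is required only for well-based $K$, we speak of the \textbf{cone separation property for well-based cones}.
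\end{definition}

Both properties are invariant under isomorphisms. Our converse results will use them only through the following lemma.

\begin{lemma}\label{lem:minorant}
Assume that $Z$ is a Banach space such that $Z\times\R^2$ has the cone separation property for well-based cones. Let $B\subseteq Z$ be nonempty, closed, bounded and convex. Let $(G_i)_{i\in I}$ be a nonempty family of nonempty sets of affine functions $a:Z\to\R$ that are nonnegative on $B$. Suppose that the numbers $|a(0)|$ and the Lipschitz constants of all these functions have a common bound, and that
$$
r(z):=\sup_{i\in I}\,\inf_{a\in G_i}a(z)>0\quad\mbox{for all }z\in B.
$$
Then, there is a concave function $q:B\to\R$ with $0<q\leq r$ on $B$.
\end{lemma}

\begin{proof}
Associate with each $a$ the linear functional $\tilde a(z,s):=a(z)+(s-1)a(0)$ on $V:=Z\times\R$, and put $\tilde r:=\sup_i\inf_{a\in G_i}\tilde a$. This function is finite, Lipschitz continuous and positively homogeneous, and $\tilde r(z,1)=r(z)$. The cone $K_0:=\R_+\cdot(B\times\{1\})$ is closed, convex and well-based. All $\tilde a$ are nonnegative on $K_0$, so $\tilde r(v-k)\leq\tilde r(v)$ for $v\in V$ and $k\in K_0$. In $V\times\R$ consider the nontrivial, closed cones
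$$
K:=K_0\times\{0\},\qquad A:=\{(-v,\xi)\mid v\in V,\ \xi\geq\tilde r(v)\}.
$$
The monotonicity of $\tilde r$ gives $A+K=A$, and its positivity on $K_0\setminus\{0\}$ gives $A\cap(-K)=\{0\}$. Thus \eqref{eq:nec} holds, and Lemma \ref{lem:forms} provides a sublinear $\varphi$ with \eqref{eq:phi}. Since $(0,1)\in A$, we have $\varphi(0,1)>0$. For $z\in B$ and $v=(z,1)$,
$$
0\leq\varphi(-v,r(z))\leq\varphi(-v,0)+r(z)\,\varphi(0,1)\quad\mbox{and}\quad\varphi(-v,0)<0.
$$
Hence $q(z):=-\varphi(-v,0)/\varphi(0,1)$ has the required properties.
\end{proof}

\section{Convex Combinations in Hilbert Generated Spaces}\label{sec:cover}

The following covering result will take the place of compactness of the base. It says that a closed, convex set splits into countably many pieces such that, on each piece, every convex combination has a part of definite weight at which a given positive function is not small.

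\begin{proposition}\label{prop:cover}
Assume that $Z$ is a Hilbert generated Banach space, $B\subseteq Z$ is nonempty, closed and convex, and $\rho:B\to(0,\infty)$ is continuous. Then, there are nonempty sets $B_n$ with $B=\bigcup_{n\in\N}B_n$ and numbers $\eta_n>0$ such that every $x\in\conv B_n$ can be written as
$$
x=\lambda y+(1-\lambda)y'\quad\mbox{with}\quad y,y'\in B,\quad \eta_n\leq\lambda\leq1,\quad \rho(y)\geq\eta_n.
$$
\end{proposition}

\begin{proof}
Take $T:\ell_2(\Gamma)\to Z$ with dense range and $\|T\|\leq1$, and put $u_\gamma:=Te_\gamma$. Then,
\begin{equation}\label{eq:l2}
\Big\|\sum_\gamma a_\gamma u_\gamma\Big\|\leq\Big(\sum_\gamma a_\gamma^2\Big)^{1/2},
\end{equation}
and the finite rational combinations of the vectors $u_\gamma$ are dense in $Z$.

\emph{Step 1: A compact set attached to each point.} For every $z\in B$ fix an expansion
$$
z=\sum_{m=0}^\infty z_m,\qquad z_m=\sum_\gamma c_{m,\gamma}u_\gamma,\qquad\|z_m\|\leq2^{-m}\ \mbox{ for }m\geq1,
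$$
where each $z_m$ is a finite sum with rational coefficients. By a \emph{subsum} of $z_m$ we mean one of the finitely many vectors $\sum_{\gamma\in J}c_{m,\gamma}u_\gamma$, $J\subseteq\Gamma$. Let $Q(z)$ be the set of all sums $\sum_{m\geq0}s_m$, where $s_m$ is a subsum of $z_m$ and $\|s_m\|\leq2^{1-m}$ for $m\geq1$. This set is compact, being a continuous image of a product of finite sets.

There is $M=M(z)\in\N$ such that
\begin{equation}\label{eq:M}
y\in B,\ \ \dist(y,Q(z))\leq2^{1-M}\quad\Longrightarrow\quad\rho(y)\geq2^{-M}.
\end{equation}
Otherwise, there would be a sequence in $B$ along which both $\dist(\cdot,Q(z))$ and $\rho$ tend to zero. A subsequence would converge to a point of the closed set $B$, contradicting the continuity and positivity of $\rho$.

\emph{Step 2: The pieces.} Consider the finite set of triples
$$
D(z):=\{(m,\gamma,c_{m,\gamma})\mid 0\leq m\leq M(z),\ c_{m,\gamma}\neq0\}.
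$$
The \emph{type} of $z$ is $(M,d,R)$, where $M=M(z)$, $d=|D(z)|$, and $R\subseteq\mathbb{Q}$ is the set of third entries occurring in $D(z)$. There are only countably many types. Let the sets $B_n$ be the classes of points of equal type, with repetitions if there are finitely many. Fix such a class, of type $(M,d,R)$. Put $L:=\sum_{c\in R}|c|$ and choose $\theta\in(0,1)$ with
\begin{equation}\label{eq:theta}
(M+1)\,L\sqrt{d\theta}\leq2^{-M}.
\end{equation}
We claim that $\eta_n:=\min\{\theta^d,2^{-M}\}$ has the stated property.

\emph{Step 3: Choice of a kernel.} Let $x=\sum_i\lambda_iz^i$ be a convex combination of points $z^i\in B_n$. For a finite set $S$ of triples define
$$
w(S):=\sum_{i\,:\,S\subseteq D(z^i)}\lambda_i.
$$
We have $w(\emptyset)=1$, and $w(S)=0$ if $|S|>d$. So we can choose a set $S$ of largest cardinality with $w(S)\geq\theta^{|S|}$. Put
$$
I:=\{i\mid S\subseteq D(z^i)\},\qquad\lambda:=w(S)\geq\theta^d,\qquad y:=\sum_{i\in I}\frac{\lambda_i}{\lambda}z^i\in B.
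$$
Then, $x=\lambda y+(1-\lambda)y'$ for some $y'\in B$. For a triple $\tau\notin S$ let $p_\tau:=w(S\cup\{\tau\})/\lambda$. The maximality of $S$ gives $p_\tau<\theta$, and $|D(z^i)|=d$ gives $\sum_{\tau\notin S}p_\tau\leq d$. Hence
\begin{equation}\label{eq:spread}
\sum_{\tau\notin S}p_\tau^2\leq d\theta.
\end{equation}

\emph{Step 4: The estimate for $\rho(y)$.} Write $y=\sum_{m\geq 0}y_m$ with $y_m:=\sum_{i\in I}(\lambda_i/\lambda)z^i_m$, so that $\|y_m\|\leq2^{-m}$ for $m\geq1$. For $0\leq m\leq M$ put $s_m:=\sum_{(m,\gamma,c)\in S}c\,u_\gamma$. Then,
$$
y_m-s_m=\sum_{c\in R}c\sum_{\gamma\,:\,(m,\gamma,c)\notin S}p_{(m,\gamma,c)}\,u_\gamma,
$$
and \eqref{eq:l2}, \eqref{eq:spread} and \eqref{eq:theta} yield $\|y_m-s_m\|\leq2^{-M}/(M+1)$. In particular, $\|s_m\|\leq2^{-m}+2^{-M}\leq2^{1-m}$ for $1\leq m\leq M$.

Fix $i\in I$. Since $S\subseteq D(z^i)$, each $s_m$ is a subsum of $z^i_m$. Therefore, $s:=\sum_{m=0}^Ms_m$ belongs to $Q(z^i)$. Finally,
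$$
\|y-s\|\leq2^{-M}+\sum_{m>M}2^{-m}=2^{1-M},
$$
and \eqref{eq:M}, applied to $z^i$, shows that $\rho(y)\geq2^{-M}$.
\end{proof}

\section{Cone Separation Theorems in Banach Spaces}\label{sec:main}

\subsection{Strict Cone Separation}

In our separation theorem the smoothness assumption is needed only for the span of $K$.

\begin{theorem}\label{th:sep}
Assume that $E$ is a Banach space, $K,A\subseteq E$ are nontrivial cones, $K$ is closed and convex, and $\cl(\spa K)$ is a UG space. Then, the following assertions are equivalent:
\begin{itemize}
\item[$1^\circ$] $K^\#\neq\emptyset$ and $\cl(A+K)\cap(-K)=\{0\}$.
\item[$2^\circ$] $-K$ and $A$ are strictly separated by a closed, convex cone.
\item[$3^\circ$] There is a continuous sublinear function $\varphi:E\to\R$ satisfying \eqref{eq:phi}.
\end{itemize}
If $K$ is well-based, then $\varphi$ can be chosen as $x^*+\psi$ with $x^*\in E^*$ and an equivalent norm $\psi$. In particular, every UG space has the cone separation property.
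\end{theorem}

\begin{proof}
By Lemma \ref{lem:forms}, only $1^\circ\Longrightarrow3^\circ$ remains to be shown. Take $f\in K^\#$ and put
$$
B:=\{k\in K\mid f(k)=1\},\qquad D:=\cl(A+K),\qquad\rho(x):=\dist(-x,D).
$$
The function $\rho$ is continuous and positively homogeneous on $E$, and it is positive on $B$ by $1^\circ$. Since $D+K\subseteq D$, we have
$$
\rho(x+k)=\dist(-x,D+k)\geq\rho(x)\quad\mbox{for all }x\in E\mbox{ and }k\in K.
$$
By Theorem \ref{th:UG}, we may regard $B$ as a closed, convex subset of a Hilbert generated space. Let $B_n$ and $\eta_n$ be given by Proposition \ref{prop:cover}, and put $W_n:=\conv B_n$. Writing $w\in W_n$ as $\lambda y+(1-\lambda)y'$ as in that proposition, we get
\begin{equation}\label{eq:rho}
\rho(w)\geq\rho(\lambda y)=\lambda\rho(y)\geq\eta_n^2.
\end{equation}
For $x\in E$ define
$$
\varphi_n(x):=\inf\{\|x+k+sw\|-s\eta_n^2\mid k\in K,\ s\geq0,\ w\in W_n\}.
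$$
If $a\in A$, then $a+k\in D$, so $\|a+k+sw\|\geq s\rho(w)\geq s\eta_n^2$ by \eqref{eq:rho}. Thus $\varphi_n\geq0$ on $A$, and $\varphi_n(0)=0$. It follows that $\varphi_n$ is finite and $1$-Lipschitz. It is sublinear because the pairs $(k+sw,s)$ form a convex cone. Moreover, $\varphi_n\leq0$ on $-K$ and $\varphi_n\leq-\eta_n^2$ on $-B_n$. Now put
$$
\varphi:=\dist(\cdot,-K)+\sum_{n\in\N}2^{-n}\varphi_n.
$$
This function is continuous and sublinear. Every $k\in K\setminus\{0\}$ is a positive multiple of a point of some $B_n$, so $\varphi(-k)<0$. Every $a\in A\setminus\{0\}$ lies outside the closed set $-K$, so $\varphi(a)>0$.
\end{proof}

\begin{remark}\label{rem:separable}
\upshape If $K$ is separable, then Proposition \ref{prop:cover} is not needed. Cover $B$ by countably many relatively open balls on each of which $\inf\rho>0$, and use them as the sets $W_n$. Summing the functions $\varphi_n$ is then the exhaustion argument of the Kreps-Yan theorem (compare \cite[Th. 1]{Rokhlin}). A cone $K$ that is not convex, as admitted in \cite{GKT}, can be treated by applying Theorem \ref{th:sep} to $\cl(\conv K)$.
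\end{remark}

\subsection{Characterization of Uniformly G\^ateaux Smooth Spaces}

Throughout this subsection, $(x_\gamma,f_\gamma)_{\gamma\in\Gamma}$ is a Markushevich basis of $E$. We will use the following observation several times. If $\Delta\subseteq\Gamma$ and $x\in\cl\conv\{x_\gamma\mid\gamma\in\Delta\}$, then $f_\gamma(x)\geq0$ for $\gamma\in\Delta$ and $f_\gamma(x)=0$ for $\gamma\notin\Delta$. Since the functionals $f_\gamma$ separate points,
\begin{equation}\label{eq:pos}
x\neq0\quad\Longrightarrow\quad\sup_{\gamma\in\Delta}f_\gamma(x)>0.
\end{equation}
On the other hand, this supremum equals $1/k$ at an average of $k$ distinct vectors $x_\gamma$, $\gamma\in\Delta$.

The first step is close in spirit to the failure of the Kreps-Yan theorem in a nonseparable Banach lattice \cite[Ex. 2.1]{JNS}.

\begin{lemma}\label{lem:support}
Assume that $E\times\R^2$ has the cone separation property for well-based cones. Then, every $g\in E^*$ has countable support.
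\end{lemma}

\begin{proof}
Otherwise, after changing the sign of $g$ if necessary, there are $\delta>0$ and an uncountable set $\Delta\subseteq\Gamma$ such that $g(x_\gamma)\geq\delta$ for $\gamma\in\Delta$ and $\sup_{\gamma\in\Delta}\|f_\gamma\|<\infty$. The set $B:=\cl\conv\{x_\gamma\mid\gamma\in\Delta\}$ does not contain $0$, so $r:=\sup_{\gamma\in\Delta}f_\gamma$ is positive on $B$ by \eqref{eq:pos}. Let $q$ be given by Lemma \ref{lem:minorant}. For some $n\in\N$, infinitely many $\gamma\in\Delta$ satisfy $q(x_\gamma)>1/n$. At an average of $n$ such vectors we have $q>1/n=r$, a contradiction.
\end{proof}

The main difficulty lies in the next proposition. To contradict Lemma \ref{lem:minorant} we need affine functions that are nonnegative on all of $B$ and almost vanish at many generators of $B$ at once. A functional $g\in\mathbb{B}^*$ that is large at many vectors $x_\gamma$ may be still larger at others. We remove finitely many of those by \eqref{eq:cut}, and we compensate for the rest by a penalty acting on labels in a Hilbert space.

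\begin{proposition}\label{prop:labels}
Assume that $E\times H$ has the cone separation property for well-based cones for every Hilbert space $H$. Let $\Delta\subseteq\Gamma$ be a $c$-basic set with $\sup_{\gamma\in\Delta}\|f_\gamma\|<\infty$, and let $\varepsilon>0$. Then, $\Delta$ is a countable union of sets $S$ with $t(S)\leq\varepsilon$.
\end{proposition}

\begin{proof}
Suppose that this is false. Put $\delta_j:=4^{-j}$ for $j\geq0$.

\emph{Step 1: The convex set.} Let $U$ be the set of all nonempty finite sequences of subsets of $\Delta$, and let $H:=\ell_2(U)$, with unit vectors $e_u$ and coordinates $y_u$. For a finite or infinite sequence $b$, we denote by $b|j$ its initial part of length $j$. A pair $(\gamma,b)$ is \emph{admissible} if $b$ is an infinite sequence of subsets of $\Delta$ that all contain $\gamma$. For such pairs define
$$
z(\gamma,b):=\Big(x_\gamma,\ \sum_{j\in\N}2^{-j}e_{b|j}\Big)\in Z:=E\times H.
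$$
Let $B$ be the closed convex hull of these points. It is nonempty and bounded.

For $u\in U$ of length $k$ consider the affine function
$$
p_u(x,y):=4\sum_{j=1}^k\big(4^{-j}-2^{-j}y_{u|j}\big),\qquad(x,y)\in Z.
$$
The constant terms and the Lipschitz constants of these functions are bounded independently of $u$. The value $p_u(z(\gamma,b))$ is the sum of the numbers $4\cdot4^{-j}$ over all $j\leq k$ with $b|j\neq u|j$. Thus, if $j\in\{0,\ldots,k\}$ is the length of the longest common initial part of $b$ and $u$, then
\begin{equation}\label{eq:penalty}
p_u(z(\gamma,b))=0\ \mbox{ if }j=k,\qquad p_u(z(\gamma,b))\geq\delta_j\ \mbox{ if }j<k.
\end{equation}
In particular, $p_u\geq0$ on $B$.

\emph{Step 2: The concave minorant.} Let $G$ be the set of those functions
$$
a(x,y)=\tau-h(x)+p_u(x,y),\qquad\tau\in[\varepsilon,2],\quad h\in E^*,\quad\|h\|\leq2c,\quad u\in U,
$$
that are nonnegative on $B$. Our supposition implies $\varepsilon<1$, so $G$ is nonempty (take $h=0$). Define
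$$
r(x,y):=\max\Big\{\inf_{a\in G}a(x,y),\ \sup_{\gamma\in\Delta}f_\gamma(x)\Big\}.
$$
Let $(x,y)\in B$. If $x=0$, then the first term is at least $\varepsilon$. If $x\neq0$, then the second term is positive by \eqref{eq:pos}. We apply Lemma \ref{lem:minorant} to the family consisting of $G$ and the singletons $\{f_\gamma\}$, $\gamma\in\Delta$, which is possible because $H\times\R^2$ is a Hilbert space. We obtain a concave function $q$ with $0<q\leq r$ on $B$.

\emph{Step 3: Choice of a generator.} For $n\in\N$ and $u\in U$, let $P(n,u)$ be the set of all $\gamma\in\Delta$ for which there is a sequence $b$ extending $u$ such that $(\gamma,b)$ is admissible and $q(z(\gamma,b))>1/n$. Starting from $\{\Delta\}$ and closing off in countably many steps, we find a countable family $\mathcal{M}$ of subsets of $\Delta$ such that $\Delta\in\mathcal{M}$, and $P(n,u)\in\mathcal{M}$ whenever $n\in\N$ and all entries of $u$ belong to $\mathcal{M}$.

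By our supposition, some $\gamma_0\in\Delta$ lies in no set $S\in\mathcal{M}$ with $t(S)\leq\varepsilon$. Hence
$$
\tau_0:=\inf\{t(S)\mid\gamma_0\in S\in\mathcal{M}\}\in[\varepsilon,1].
$$
For $j\in\N$ choose $S_j\in\mathcal{M}$ with $\gamma_0\in S_j$ and $t(S_j)<\tau_0+\delta_j$, and put $b_0:=(S_1,S_2,\ldots)$. The pair $(\gamma_0,b_0)$ is admissible, so $q(z(\gamma_0,b_0))>1/n$ for some $n\in\N$. Fix $k>n$ with $\delta_k<\varepsilon$ and $2\delta_k<1/n$, and put
$$
u:=(S_1,\ldots,S_k),\qquad P:=P(n,u).
$$
We have $\gamma_0\in P\in\mathcal{M}$. Therefore,
\begin{equation}\label{eq:tP}
t(P)\geq\tau_0>\tau_0-\delta_k>0.
\end{equation}

\emph{Step 4: An almost vanishing affine function.} Since $t(S_j)<\tau_0+\delta_j$, there is $N\in\N$ such that, for every $g\in\mathbb{B}^*$, the set
$$
X_g:=\bigcup_{j=1}^k\{\gamma\in S_j\mid g(x_\gamma)>\tau_0+\delta_j\}
$$
has at most $N$ elements. By \eqref{eq:tP}, there is $g\in\mathbb{B}^*$ such that $g(x_\gamma)>\tau_0-\delta_k$ for at least $N+(N+1)k$ indices $\gamma\in P$. The set $\Delta\setminus X_g$ is a union of at most $N+1$ intervals of $\Delta$. One of them, say $J$, contains a set $F\subseteq P$ with
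$$
|F|=k\quad\mbox{and}\quad g(x_\gamma)>\tau_0-\delta_k\ \mbox{ for all }\gamma\in F.
$$
Choose $h$ for $g$ and $J$ as in \eqref{eq:cut}, and put $S_0:=\Delta$. We have
\begin{equation}\label{eq:h}
h(x_\gamma)\leq\tau_0+\delta_j\quad\mbox{for all }\gamma\in S_j\mbox{ and }0\leq j\leq k.
\end{equation}
Indeed, $h(x_\gamma)=0$ if $\gamma\notin J$. If $\gamma\in J$, then $h(x_\gamma)=g(x_\gamma)$, and \eqref{eq:h} follows from $\delta_0=1$ for $j=0$ and from $\gamma\notin X_g$ for $j\geq1$.

Consider
$$
a(x,y):=\tau_0+\delta_k-h(x)+p_u(x,y).
$$
Let $(\gamma,b)$ be admissible, and let $j$ be the length of the longest common initial part of $b$ and $u$. Then $\gamma\in S_j$, so \eqref{eq:penalty} and \eqref{eq:h} give $a(z(\gamma,b))\geq0$. Hence $a\geq0$ on $B$, that is, $a\in G$.

\emph{Step 5: The contradiction.} For each $\gamma\in F\subseteq P(n,u)$ choose $b_\gamma$ extending $u$ such that $(\gamma,b_\gamma)$ is admissible and $q(z(\gamma,b_\gamma))>1/n$. Let $\bar z=(\bar x,\bar y)$ be the average of these $k$ points. By concavity, $q(\bar z)>1/n$. On the other hand, $p_u(\bar z)=0$ and $h(\bar x)>\tau_0-\delta_k$. So $a(\bar z)<2\delta_k$, while $\sup_{\gamma\in\Delta}f_\gamma(\bar x)=1/k$. We arrive at
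$$
r(\bar z)\leq\max\{2\delta_k,1/k\}<1/n<q(\bar z),
$$
which contradicts $q\leq r$.
\end{proof}

We can now state the main result of the paper.

\begin{theorem}\label{th:char}
Assume that $E$ is a Banach space with a Markushevich basis (e.g., $E$ is reflexive or weakly compactly generated). Then, the following assertions are equivalent:
\begin{itemize}
\item[$1^\circ$] $E$ has an equivalent uniformly G\^ateaux smooth norm.
\item[$2^\circ$] For every Hilbert space $H$, the space $E\times H$ has the cone separation property.
\item[$3^\circ$] For every Hilbert space $H$, the space $E\times H$ has the cone separation property for well-based cones.
\end{itemize}
If $E$ has an unconditional basis (of any cardinality), then they are also equivalent to each of:
\begin{itemize}
\item[$4^\circ$] $E$ has the cone separation property.
\item[$5^\circ$] $E$ has the cone separation property for well-based cones.
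\end{itemize}
\end{theorem}

\begin{proof}
If $E$ is a UG space, then so is $E\times H$, and Theorem \ref{th:sep} gives $2^\circ$. The implications $2^\circ\Longrightarrow3^\circ$ and $2^\circ\Longrightarrow4^\circ\Longrightarrow5^\circ$ are clear.

Assume $3^\circ$. By Lemmas \ref{lem:support} and \ref{lem:basic}, the set $\Gamma$ is a countable union of basic sets. Intersecting them with the sets $\{\gamma\mid\|f_\gamma\|\leq m\}$, $m\in\N$, we may assume that the norms $\|f_\gamma\|$ are bounded on each of them. Proposition \ref{prop:labels} and Lemma \ref{lem:crit} now yield $1^\circ$.

Finally, assume $5^\circ$ and let the basis be unconditional with constant $c$, so that $\|f_\gamma\|\leq c$ for all $\gamma$. We may suppose that $\Gamma$ is infinite. Let $\Delta$ be obtained from $\Gamma$ by removing two indices, and put $Z:=\cl\spa\{x_\gamma\mid\gamma\in\Delta\}$. Then, $E$ is isomorphic to $Z\times\R^2$. Fix $\varepsilon>0$ and put $B:=\cl\conv\{x_\gamma\mid\gamma\in\Delta\}$. Let $G$ be the set of those functions $\varepsilon-h$, with $h\in E^*$ and $\|h\|\leq c$, that are nonnegative on $B$. The function
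$$
r:=\max\Big\{\inf_{a\in G}a,\ \sup_{\gamma\in\Delta}f_\gamma\Big\}
$$
equals $\varepsilon$ at $0$, so it is positive on $B$ by \eqref{eq:pos}. Let $q$ be given by Lemma \ref{lem:minorant}. The sets $S_n:=\{\gamma\in\Delta\mid q(x_\gamma)>1/n\}$, $n\in\N$, cover $\Delta$.

Suppose that $t(S_n)>\varepsilon$. Then, there are $g\in\mathbb{B}^*$ and $F\subseteq S_n$ with $|F|=n$ and $g(x_\gamma)>\varepsilon$ for $\gamma\in F$. The functional $h:=\varepsilon\sum_{\gamma\in F}f_\gamma$ is the composition of $g$ with the diagonal operator whose entries are $\varepsilon/g(x_\gamma)\in(0,1)$ on $F$ and $0$ elsewhere. Hence $\|h\|\leq c$ and $\varepsilon-h\in G$. At the average of the vectors $x_\gamma$, $\gamma\in F$, the function $\varepsilon-h$ vanishes, and so $r=1/n<q$ at this point. This contradiction shows that $t(S_n)\leq\varepsilon$ for all $n$. Since $t$ vanishes on finite sets, Lemma \ref{lem:crit} gives $1^\circ$.
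\end{proof}

\begin{corollary}\label{cor:refl}
There are a reflexive Banach space $E$, a nontrivial, closed, convex cone $K\subseteq E$ with a weakly compact base, and a nontrivial, closed cone $A\subseteq E$ with
$$
A+K=A\quad\mbox{and}\quad A\cap(-K)=\{0\},
$$
such that every convex cone $C$ with $-K\setminus\{0\}\subseteq\inte C$ contains a nonzero element of $A$.
\end{corollary}

\begin{proof}
Let $E_0$ be a reflexive space that is not a UG space \cite{KT}. By Theorem \ref{th:char}, there is a Hilbert space $H$ such that the reflexive space $E:=E_0\times H$ contains a well-based cone $K$ and a cone $A_0$ violating Definition \ref{def:csp}. A closed, bounded, convex base of $K$ is weakly compact. Put $A:=\cl(A_0+K)$. A convex cone $C$ with $-K\setminus\{0\}\subseteq\inte C$ and $C\cap A=\{0\}$ would satisfy Lemma \ref{lem:forms} ($2^\circ$) for $A_0$, which is impossible.
\end{proof}

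\subsection{Consequences for Proper Efficiency}

Let $K\subseteq E$ be a nontrivial, closed, convex cone with $K^\#\neq\emptyset$, and let $\bar y\in Y\subseteq E$. The point $\bar y$ is \emph{Benson properly efficient} for $Y$ if $\cl(\R_+\cdot(Y+K-\bar y))\cap(-K)=\{0\}$. It is \emph{Henig globally properly efficient} for $Y$ if there is a convex cone $C\neq E$ with $K\setminus\{0\}\subseteq\inte C$ and $(Y-\bar y)\cap(-\inte C)=\emptyset$. A function $\varphi$ is \emph{strictly $K$-increasing} if $\varphi(x-k)<\varphi(x)$ for all $x\in E$ and $k\in K\setminus\{0\}$. For sublinear $\varphi$ this means that $\varphi<0$ on $-K\setminus\{0\}$.

\begin{corollary}\label{cor:benson}
Assume that $\cl(\spa K)$ is a UG space. Then, for every set $Y\subseteq E$ and every $\bar y\in Y$, the following assertions are equivalent:
\begin{itemize}
\item[$1^\circ$] $\bar y$ is Benson properly efficient for $Y$.
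\item[$2^\circ$] $\bar y$ is Henig globally properly efficient for $Y$.
\item[$3^\circ$] $\bar y$ is the unique minimizer of $y\mapsto\varphi(y-\bar y)$ over $Y$ for some continuous, sublinear, strictly $K$-increasing function $\varphi$.
\end{itemize}
If $K$ is well-based, then $\varphi$ can be chosen as $x^*+\psi$ with $x^*\in E^*$ and an equivalent norm $\psi$.
\end{corollary}

\begin{proof}
Put $A:=\R_+\cdot(Y-\bar y)$, so that $A+K=\R_+\cdot(Y+K-\bar y)$. If $A$ is nontrivial, then $1^\circ$ is \eqref{eq:nec}, while $2^\circ$ and $3^\circ$ are the assertions $2^\circ$ and $3^\circ$ of Lemma \ref{lem:forms} (with $-C$ in place of $C$). So Theorem \ref{th:sep} applies. If $A=E$, then all three assertions fail. If $A=\{0\}$, then all three hold: take $\varphi=f\in K^\#$ and $C=\{x\mid f(x)\geq0\}$, or $\varphi=2f+\|\cdot\|$ if $f\geq\|\cdot\|$ on $K$.
\end{proof}

\begin{remark}
\upshape Taking $Y=A$ and $\bar y=0$, we see that a Banach space has the cone separation property if and only if the two notions of proper efficiency agree in it for all $Y$ and all $K$ as above. Thus Theorem \ref{th:char} also characterizes UG spaces through this agreement. In \cite[Th. 3.9]{GMP} the agreement is proved in normed spaces if $K$ has a weakly compact base and $Y+K$ is convex. By Corollary \ref{cor:benson}, both assumptions can be dropped in UG spaces. By Corollary \ref{cor:refl}, the convexity assumption cannot be dropped in general, even for a closed set $Y$ in a reflexive space.
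\end{remark}

\section{Conclusions}\label{sec:concl}

In a Banach space with an equivalent uniformly G\^ateaux smooth norm, the necessary condition \eqref{eq:nec} is also sufficient for the strict separation of a closed, convex cone from an arbitrary cone by a convex cone. Among spaces with a Markushevich basis, these spaces form the largest class that has this property and is closed under products with Hilbert spaces. Among spaces with an unconditional basis, they are exactly the spaces with this property. Reflexivity of the space and weak compactness of the base are not sufficient.

Two questions are left open. We do not know whether the Hilbert factor in Theorem \ref{th:char} can be omitted for every reflexive space; our proof uses a factor of density up to $2^{|\Gamma|}$. We also do not know whether the equivalence of $1^\circ$ and $2^\circ$ in that theorem remains true for spaces without a Markushevich basis.

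\end{document}
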